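\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Part}[1]{\medskip\noindent\textbf{Part #1.}}

\title{Muon Trains Two-Layer ReLU Networks at Nearly Square-Root Width,\\ Where Gradient Descent Can Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recent training-loss guarantee for Muon requires a width of order $n^5$ for $n$ samples and holds equally without orthogonalization. We show that orthogonalization changes which networks can be trained. Consider a two-layer ReLU network with independent Gaussian initialization, fixed random output weights, and the squared loss. For every small $\zeta>0$, we prove that full-batch Muon, with any momentum and $O(\log n)$ tuned Newton--Schulz steps, reaches any target loss at width $n^{1/2+\zeta}$, simultaneously for all labels of magnitude at most $\log n$. The inputs may be any nearly orthonormal family, or uniform on a sphere of dimension at least about $n^{1/2+2\zeta}$. In the smallest such dimension the network has $O(n^{1+3\zeta})$ parameters, and $n$ are necessary. On an explicit dataset covered by the theorem, gradient descent with step sizes at most $1/4$ never fits the labels at any width up to $n^{1-2\zeta}$, and neither does overdamped heavy-ball momentum. The gap in width is therefore nearly quadratic. The proof rests on nuclear-norm stability of the gradient over a spectral-norm ball, and on an approximate maximum principle that stops Muon from concentrating the residual on a few samples.
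\end{abstract}

\section{Introduction}

Can orthogonalizing the update make a network trainable when gradient descent cannot train it? Muon \cite{jordan} applies a few Newton--Schulz iterations to a momentum buffer, so that each step has bounded spectral norm while moving in many directions. The spectral norm controls how far the hidden representation of a single input can move \cite{yang,bernstein}. This suggests that Muon can fit many samples at once without greatly disturbing any one of them, which should matter most when neurons are scarce. We prove that this is so for two-layer ReLU networks, and that the saving in width is polynomial in the sample size.

Our starting point is the work of Roy and Chakraborty \cite{roy}. They prove that Muon with five tuned steps reaches any training loss at width $\Omega(n^5/(\lambda_0^4\delta^3))$, where $\lambda_0$ is the smallest eigenvalue of the limiting kernel and $\delta$ is the failure probability. They note that their theorem also covers zero Newton--Schulz steps, and they ask for sharper width requirements. Other analyses of Muon give stationarity for the tuned iteration \cite{peng}, faster convergence in matrix factorization \cite{ma}, or a complexity separation from SGD \cite{tao}. They do not address the width needed to fit data. For gradient descent, the worst-case sufficient width has fallen from $n^6/\lambda_0^4$ \cite{du} to $n^2/\lambda_0^2$ under a coupled initialization \cite{munteanu}. Oymak and Soltanolkotabi \cite{oymak} obtain width $O(n)$ for well-conditioned inputs and $O(n^4/d^3)$ for uniform inputs with $d\le n\le cd^2$. They pose the problem of fitting arbitrary labels with about $n$ parameters. Smaller widths are known in other settings: for fitting most of a random labeling from a coupled initialization \cite{daniely}, for the linearized network \cite{montanari}, and for gradient flow on both layers when the input Gram matrix is within $O(n^{-1/2})$ of the identity \cite{dana}. Appendix~\ref{app:table} tabulates these guarantees.

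Two obstacles appear below linear width. First, fitting $n$ labels typically moves the weights by at least about $\sqrt n$ in Frobenius norm, while a move of about $\sqrt m$ can switch off all $m$ neurons on one sample. The kernel is then singular somewhere in the Frobenius ball used in \cite{roy}. We work in a spectral-norm ball and prove that the gradient is stable there in nuclear norm. Second, Muon is fast only while the residual is spread over many samples. If the residual piled up on a few samples, the iterates would leave the ball before fitting them. We exclude this by using the fact that the update $O$ and the buffer $B$ satisfy $OB^\top\succeq0$.

\begin{theorem*}[Informal statement]
Fix a small $\zeta>0$ and let $m=\lceil n^{1/2+\zeta}\rceil$. Suppose the inputs are nearly orthonormal, or uniform on the sphere in dimension $d\ge mn^\zeta$. With high probability, for all labels bounded by $\log n$ and every momentum $\mu\in[0,1)$, Muon with $\lceil\log_2(2m)\rceil$ tuned Newton--Schulz steps trains the width-$m$ network to squared loss $\varepsilon$ within
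\[
\frac{n^{5/4+\zeta}}{(1-\mu)\sqrt\varepsilon}
\]
updates. On one nearly orthonormal dataset, gradient descent with step sizes at most $1/4$ keeps the loss above $1$ forever at every width up to $n^{1-2\zeta}$.
\end{theorem*}

The main result is the guarantee for Muon, Theorem~\ref{thm:main}. The elementary example for gradient descent, Proposition~\ref{prop:gd}, turns it into a separation. The algorithm uses no projection, noise, weight decay, or special initialization. Compared with \cite{roy}, we assume more about the inputs, and the number of Newton--Schulz steps grows logarithmically. Some assumption on the inputs is unavoidable, since there are planar datasets that no network of width $o(n)$ can fit \cite{munteanu}.

\section{Problem Setup and the Muon Update}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix, and $\circ$ for the entrywise product. A \emph{contraction} is a matrix with spectral norm at most one. Throughout, $\zeta\in(0,1/10]$ is fixed, $n$ is sufficiently large in terms of $\zeta$, and $\ell=\log n$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le\ell^Cb$.

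\subsection{Network and Training Objective}

Let $X\in\R^{n\times d}$ have unit rows $x_1,\dots,x_n$, and let $y\in\R^n$. As in \cite{du,roy}, the network and loss are
\[
f(x;W)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(w_r^\top x),\qquad
e(W)_i=f(x_i;W)-y_i,\qquad L(W)=\tfrac12\|e(W)\|_2^2,
\]
with $\sigma(z)=\max\{z,0\}$ and $W=(w_1,\dots,w_m)\in\R^{d\times m}$. The $a_r$ are independent uniform signs and are not trained. The initial matrix $W_0$ has independent $\mathcal N(0,1)$ entries and is independent of $a$.

Put $H(z)=\mathbf 1\{z\ge0\}$ and $s(x;W)=m^{-1/2}\,a\circ H(W^\top x)$, so that $\|s(x;W)\|_2\le1$. Let $S(W)\in\R^{n\times m}$ have rows $s(x_i;W)$. For $c\in\R^n$ define
\[
G(c,W)=\sum_{i=1}^nc_i\,x_i\,s(x_i;W)^\top=X^\top\diag(c)S(W).
\]
With the convention $\sigma'=H$, the gradient of $L$ is $G(e(W),W)$. We abbreviate
\[
S=S(W_0),\qquad G(c)=G(c,W_0),\qquad N(c)=\|G(c)\|_*.
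\]

\subsection{Momentum and the Newton--Schulz Update}

Write $e_t=e(W_t)$ and $L_t=L(W_t)$. Starting from $B_{-1}=0$, Muon iterates
\begin{equation}\label{eq:muon}
B_t=\mu B_{t-1}+G(e_t,W_t),\qquad O_t=\mathrm{NS}(B_t),\qquad W_{t+1}=W_t-\eta O_t.
\end{equation}
Here $\mathrm{NS}(0)=0$, and $\mathrm{NS}(B)=U\Phi(\Sigma/\|B\|_F)V^\top$ when $B=U\Sigma V^\top$ is a compact singular value decomposition. For $K$ tuned steps \cite{jordan}, $\Phi$ is the $K$-fold composition of $\phi(x)=3.4445x-4.7750x^3+2.0315x^5$.

\subsection{Update and Data Conditions}

\begin{assumption}[Newton--Schulz depth]\label{ass:ns}
$0\le\Phi\le2$ on $[0,1]$, and $\Phi\ge2/3$ on $[1/(2m),1]$.
\end{assumption}

The quintic $\phi$ maps $[0,5/4]$ into itself and satisfies $\phi(x)\ge\min\{2x,2/3\}$ there, by facts (F1)--(F3) in the proof of \cite[Proposition 1]{roy}. Hence $\Phi(x)\ge\min\{2^Kx,2/3\}$, and the assumption holds for every $K\ge\log_2(2m)$. It also holds for the exact polar factor. The singular values of $B$ below $\|B\|_F/(2m)$ sum to at most $\|B\|_*/2$, so $O=\mathrm{NS}(B)$ satisfies
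\begin{equation}\label{eq:ns}
\|O\|_2\le2,\qquad \ip BO\ge\tfrac13\|B\|_*,\qquad OB^\top\succeq0.
\end{equation}
We use nothing else about the map.

\begin{assumption}[Width and inputs]\label{ass:data}
The width satisfies $n^{1/2+\zeta}\le m\le n$, and one of the following holds.
\begin{itemize}
\item[\textup{(O)}] The inputs are deterministic and $\|XX^\top-I\|_2\le n^{-\zeta}$.
\item[\textup{(U)}] The inputs are independent and uniform on the unit sphere, independent of $(W_0,a)$, and $d\ge mn^\zeta$.
\end{itemize}
\end{assumption}

\section{Training Guarantee at Nearly Square-Root Width}

\begin{theorem}[Training guarantee]\label{thm:main}
Let Assumptions~\ref{ass:ns} and~\ref{ass:data} hold, with $n\ge n_0(\zeta)$. With probability at least $1-1/n$, the following is true simultaneously for all $y$ with $\|y\|_\infty\le\log n$, all $\mu\in[0,1)$, all $\varepsilon\in(0,1]$, and all
\begin{equation}\label{eq:eta}
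0<\eta\le\frac{(1-\mu)\sqrt\varepsilon}{n^{1+\zeta}}.
\end{equation}
The iterates \eqref{eq:muon} satisfy
\[
\min_{0\le t\le T}L(W_t)\le\varepsilon,\qquad\text{where}\quad
T=\Bigl\lfloor\frac{n^{\zeta/2}}{\eta}\sqrt{\frac nm}\Bigr\rfloor.
\]
\end{theorem}

In particular, the labels may be chosen after seeing the inputs and the initialization. The width does not depend on $\varepsilon$ or $\mu$.

\medskip\noindent\textbf{Number of parameters.}
Under (U) we may take $m=\lceil n^{1/2+\zeta}\rceil$ and $d=\lceil mn^\zeta\rceil$, which gives $md=O(n^{1+3\zeta})$. This is optimal up to the factor $n^{3\zeta}$. Indeed, the output vector is a piecewise linear function of $W$, so it lies in a finite union of subspaces of dimension at most $md$. If $md<n$, then $\inf L>0$ for almost every $y$.

\medskip\noindent\textbf{Why $\sqrt n$.}
Under (O), changing every output by one requires $\|(W-W_0)^\top x_i\|_2\ge1$ for every $i$, and hence $\|W-W_0\|_2\ge\sqrt{n/(2m)}$. The theorem says that the entire path of Muon has spectral length at most $2\eta T$, which is within $O(n^{\zeta/2})$ of this bound. Each sample keeps most of its gates while the spectral displacement is well below $\sqrt m$. The two scales meet at $m\approx\sqrt n$.

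\subsection{Stability in a Spectral Ball}

Set
\[
\theta=n^{-\zeta/3},\qquad\rho=n^{-\zeta/40},\qquad k=\lceil mn^{-\zeta/2}\rceil,\qquad
\Ball=\{W:\|W-W_0\|_2\le\theta\sqrt m\}.
\]
We measure residuals in the classical $\ell_1$--$\ell_2$ interpolation norm
\[
[c]=\max\{\ip bc:\ \|b\|_\infty\le1,\ \|b\|_2\le\sqrt m\},
\]
which satisfies $[c]\ge\|c\|_2$.

\begin{lemma}[Nuclear-norm geometry]\label{lem:geom}
Under Assumption~\ref{ass:data}, there are $A=\ell^C$ and an event $\mathcal E$ of probability at least $1-1/n$ on which $\max_i|f(x_i;W_0)|\le\ell$ and the following hold for every $c\in\R^n$.
\begin{itemize}
\item[\textup{(G1)}] $[c]\le A\,N(c)$.
\item[\textup{(G2)}] $\|G(c,W)-G(c)\|_*\le\rho N(c)$ for every $W\in\Ball$.
\item[\textup{(G3)}] For every $b\in[0,1]^n$ with at most $k$ nonzero entries, there is $P\succeq0$ with $\|P\|_2\le2$ and $\|G(b\circ c)-PG(c)\|_*\le\rho N(c)$.
\end{itemize}
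\end{lemma}

Property (G1) says that a spread-out residual has a gradient of large nuclear norm. Property (G3) says that the contribution of a few samples can be extracted from the gradient by a positive semidefinite matrix. The proof is in Appendix~\ref{app:proofs}. It is short under (O). Under (U), $\|X\|_2$ can be nearly $n^{1/4}$, so counting flipped gates is not enough and we need cancellation among the flips.

\subsection{Descent and an Approximate Maximum Principle}

For $h>0$, the part of the loss above level $h$ is
\[
\Psi_h(e)=\frac12\sum_{i=1}^n(|e_i|-h)_+^2.
\]
The next lemma shows that only a vanishing fraction of the loss removed by a step can reappear above level $h$.

\begin{lemma}[One step]\label{lem:step}
Assume $\mathcal E$ and \eqref{eq:eta}. Suppose $W_0,\dots,W_{t+1}\in\Ball$ and $L_t>\varepsilon$. Then $\|e_{t+1}-e_t\|_\infty\le2\eta$ and
\begin{equation}\label{eq:descent}
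L_{t+1}\le L_t-\tfrac14\eta N(e_t).
\end{equation}
Moreover, for every $h>0$ with $kh^2\ge2L_t$,
\begin{equation}\label{eq:max}
\Psi_h(e_{t+1})\le\Psi_h(e_t)+68\rho\,(L_t-L_{t+1}).
\end{equation}
\end{lemma}

\begin{proof}
Each step $s$ changes the $i$-th output by at most $\eta\|O_s^\top x_i\|_2\le2\eta$. Write $N_t=N(e_t)$. By (G1), $N_t\ge\sqrt\varepsilon/A$, so \eqref{eq:eta} gives
\begin{equation}\label{eq:small}
2n\eta/(1-\mu)\le\rho N_t.
\end{equation}

\Part1 We compare the buffer with the current gradient, following \cite{roy}. Let $\bar B=B_t/\sum_{j\le t}\mu^j$. This is a convex combination of the matrices $G(e_{t-j},W_{t-j})$ in which the mean lag $j$ is at most $\mu/(1-\mu)$. By (G2),
\[
\|G(e_{t-j},W_{t-j})-G(e_t)\|_*\le\|e_{t-j}-e_t\|_1+\rho N_t\le2n\eta j+\rho N_t.
\]
Averaging and using \eqref{eq:small} gives
\begin{equation}\label{eq:buffer}
\|\bar B-G(e_t)\|_*\le2\rho N_t.
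\end{equation}
The relations \eqref{eq:ns} hold for the pair $(\bar B,O_t)$.

\Part2 For every $c\in\R^n$,
\[
\ip c{e_{t+1}-e_t}=-\eta\int_0^1\ip{G(c,W_t-u\eta O_t)}{O_t}\,du,
\]
and the segment lies in $\Ball$. Let $F:\R^n\to\R$ have a $1$-Lipschitz gradient, and take $c=\nabla F(e_t)$. By (G2), and since $\frac12\|e_{t+1}-e_t\|_2^2\le2n\eta^2\le\eta\rho N_t$,
\begin{equation}\label{eq:F}
F(e_{t+1})\le F(e_t)-\eta\ip{G(c)}{O_t}+2\eta\rho N(c)+\eta\rho N_t.
\end{equation}
For $F=\frac12\|\cdot\|_2^2$ we have $c=e_t$. By \eqref{eq:ns} and \eqref{eq:buffer}, $\ip{G(e_t)}{O_t}\ge\frac13(1-2\rho)N_t-4\rho N_t$. This proves \eqref{eq:descent}, since $\rho\to0$.

\Part3 For $F=\Psi_h$ we have $c=b\circ e_t$ with $b_i=(1-h/|e_{t,i}|)_+$. At most $2L_t/h^2\le k$ of the $b_i$ are nonzero. Take $P$ from (G3). Then $N(c)\le3N_t$, and $\|G(c)-P\bar B\|_*\le5\rho N_t$ by \eqref{eq:buffer}. Both $P$ and $O_t\bar B^\top$ are positive semidefinite, so
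\[
\ip{P\bar B}{O_t}=\operatorname{tr}(P\,O_t\bar B^\top)\ge0.
\]
Hence $\ip{G(c)}{O_t}\ge-10\rho N_t$. By \eqref{eq:F}, $\Psi_h$ increases by at most $17\eta\rho N_t$. Together with \eqref{eq:descent}, this is \eqref{eq:max}.
\end{proof}

The same proof covers the Nesterov form $O_t=\mathrm{NS}(\mu B_t+G(e_t,W_t))$, whose mean lag is no larger.

\section{Proof of the Training Guarantee}

We divide training into boundedly many stages. Each stage reduces the loss by a power of $n$ and raises our bound on the largest residual by only a polylogarithmic factor.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\mathcal E$, and suppose for contradiction that $L_t>\varepsilon$ for all $t\le T$.

\medskip\noindent\textbf{Trajectory containment.}
Since $m\ge n^{1/2+\zeta}$, for $t\le T$ we have
\[
\|W_t-W_0\|_2\le2\eta T\le2n^{\zeta/2}\sqrt{n/m}\le2n^{-\zeta/2}\sqrt m\le\theta\sqrt m.
\]
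So Lemma~\ref{lem:step} applies at every $t<T$, and the loss is nonincreasing up to time $T$.

\medskip\noindent\textbf{The stages.}
Let $J=\lceil160/\zeta\rceil$, $t_0=0$ and $h_0=2\ell n^{\zeta/4}\sqrt{n/m}$. Define
\[
h_{j+1}=5A\ell h_j,\qquad t_{j+1}=t_j+\lceil A\ell h_j/\eta\rceil,\qquad t_*=t_J+\lceil8A/\eta\rceil.
\]
As $\eta\le1$, we have $\eta(t_{j+1}-t_j)\le2A\ell h_j$. Summing gives
\[
\eta t_*\le h_J=(5A\ell)^Jh_0\le n^{\zeta/2}\sqrt{n/m},
\]
because $J$ depends only on $\zeta$. Thus $t_*\le T$.

Initially $\|e_0\|_\infty\le2\ell\le h_0$. Each residual moves by at most $4A\ell h_j$ during stage $j$, so by induction $\|e_{t_j}\|_\infty\le h_j$. Also $2L_t\le4\ell^2n\le kh_0^2$ for all $t\le T$, so \eqref{eq:max} is available at every level $h_j$.

\medskip\noindent\textbf{Progress in one stage.}
We claim that $L_{t_{j+1}}\le\sqrt\rho\,L_{t_j}$ for $j<J$. Let $t_j\le t\le t_{j+1}$. Since $\Psi_{h_j}(e_{t_j})=0$, summing \eqref{eq:max} gives $\Psi_{h_j}(e_t)\le68\rho L_{t_j}$.

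Put $u_i=\min\{|e_{t,i}|,h_j\}$ and $b_i=\operatorname{sign}(e_{t,i})u_i/h_j$. Then $\|b\|_\infty\le1$ and $\|b\|_2^2\le k\le m$, so $\|u\|_2^2\le h_j\ip b{e_t}\le h_j[e_t]$. By (G1),
\[
L_t\le\|u\|_2^2+2\Psi_{h_j}(e_t)\le Ah_jN(e_t)+136\rho L_{t_j}.
\]
If the claim fails, then $L_t>\sqrt\rho\,L_{t_j}$ throughout the stage, and the last term is at most $L_t/2$. Hence $N(e_t)\ge L_t/(2Ah_j)$. By \eqref{eq:descent}, each step of the stage multiplies the loss by at most $1-\eta/(8Ah_j)$. It follows that
\[
L_{t_{j+1}}\le e^{-\ell/8}L_{t_j}=n^{-1/8}L_{t_j}\le\sqrt\rho\,L_{t_j},
\]
so the claim holds after all.

\medskip\noindent\textbf{Reaching the target.}
After $J$ stages, $L_{t_J}\le\rho^{J/2}\cdot2\ell^2n\le2\ell^2/n\le1$. By (G1), $N(e_t)\ge\sqrt{L_t}/A$, so \eqref{eq:descent} gives $\sqrt{L_{t+1}}\le\sqrt{L_t}-\eta/(8A)$. Therefore $\sqrt{L_{t_*}}\le0$, which contradicts $L_{t_*}>\varepsilon$.
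\end{proof}

\section{Separation from Gradient Descent}

Gradient flow is known to miss global minima from small initializations \cite{boursier}. The example below shows a failure at the initialization of Theorem~\ref{thm:main}. Many samples, each barely correlated with $x_n$, jointly switch off every neuron that could produce the label of $x_n$.

Let $d\ge n$, let $x_1,\dots,x_{n-1},u$ be orthonormal, and put $\kappa=n^{-\zeta}$, $\beta=\kappa/\sqrt{n-1}$, and
\begin{equation}\label{eq:hard}
x_n=\sqrt{1-\kappa^2}\,u+\beta\sum_{j<n}x_j,\qquad y_1=\dots=y_{n-1}=\ell,\qquad y_n=-\ell.
\end{equation}
Then $\|XX^\top-I\|_2=n^{-\zeta}$. By Theorem~\ref{thm:main}, Muon fits these data at every width from $n^{1/2+\zeta}$ to $n$.

\begin{proposition}[Failure without orthogonalization]\label{prop:gd}
On the data \eqref{eq:hard}, let $m\le n^{1-2\zeta}$, and replace the last update in \eqref{eq:muon} by $W_{t+1}=W_t-\eta_tB_t$. With probability at least $1-1/n$, for every $\mu\in[0,1)$ and every sequence $0\le\eta_t\le(1-\mu)^2/4$, we have $L(W_t)\ge\ell^2/8$ for all $t\ge0$.
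\end{proposition}

\begin{proof}
Let $z_{ir}(t)=w_r(t)^\top x_i$, and let $j$ always denote an index below $n$. By Gaussian and binomial tail bounds, with probability at least $1-1/n$ the following hold:
\begin{itemize}
\item all initial outputs have magnitude at most $\ell/2$;
\item $z_{nr}(0)\le3\sqrt\ell$ for all $r$;
\item for each $r$, at least $(n-1)/10$ indices $j$ have $z_{jr}(0)\ge1$.
\end{itemize}
Put $p_j(t)=-e_{t,j}$ and $p_n(t)=e_{t,n}$, so that all $p_i(0)\in[\ell/2,3\ell/2]$. With $b_{ir}(t)=\sum_{s\le t}\mu^{t-s}p_i(s)H(z_{ir}(s))$, the increments at step $t$ are
\begin{equation}\label{eq:inc}
\Delta z_{jr}=\frac{\eta_ta_r}{\sqrt m}(b_{jr}-\beta b_{nr}),\qquad
\Delta z_{nr}=\frac{\eta_ta_r}{\sqrt m}\Bigl(\beta\sum_jb_{jr}-b_{nr}\Bigr).
\end{equation}

\Part1 The residuals never change sign. Let $\bar p_i(t)=\sum_{s\le t}\mu^{t-s}p_i(s)$. Suppose that all $p_i$ are positive up to time $t$ and that $\bar p_i(t)\le2p_i(t)/(1-\mu)$, as is true at $t=0$. The difference quotients of $\sigma$ lie in $[0,1]$, so the terms with $\beta$ in \eqref{eq:inc} can only increase $p_i$. Hence
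\[
p_i(t+1)\ge p_i(t)-\eta_t\bar p_i(t)\ge\tfrac{1+\mu}2p_i(t)>0.
\]
It follows that $\bar p_i(t+1)\le\bigl(1+\frac{4\mu}{1-\mu^2}\bigr)p_i(t+1)\le\frac2{1-\mu}p_i(t+1)$, which closes the induction.

\Part2 Let $Q=\beta(n-1)=\kappa\sqrt{n-1}$, so that $Q\to\infty$, $\beta Q\le1$ and $\sqrt m\le2Q$. Define
\[
\bar\eta_t=\eta_t\sum_{s\le t}\mu^s,\qquad\tau_t=\sum_{s<t}\bar\eta_s,\qquad\tau^*=\frac{\sqrt m}{1000Q}\le0.002.
\]
We claim that whenever $\tau_t\le\tau^*$,
\[
p_j(t)\in[\ell/4,2\ell],\qquad p_n(t)\le Q\ell/100,\qquad|z_{jr}(t)-z_{jr}(0)|\le1.
\]
If this holds before time $t$, then \eqref{eq:inc} shows that $z_{jr}$ has moved by at most $3\ell\tau^*/\sqrt m\le1$, and $z_{nr}$ by at most $3Q\ell\tau^*/\sqrt m$. So $p_j$ has moved by at most $0.006\ell$, and $p_n$ by at most $0.006Q\ell$. This proves the claim by induction. Consequently, whenever $\tau_t\le\tau^*$,
\[
D_r(t):=\beta\sum_jp_j(t)H(z_{jr}(t))-p_n(t)H(z_{nr}(t))\ge\frac{Q\ell}{40}-\frac{Q\ell}{100}\ge\frac{Q\ell}{100}.
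\]

\Part3 By \eqref{eq:inc}, $a_r\Delta z_{nr}=\eta_tm^{-1/2}\sum_{s\le t}\mu^{t-s}D_r(s)$. While $\tau_t\le\tau^*$, the output on $x_n$ is therefore nondecreasing, and $p_n(t)\ge\ell/2$. If there is a first time with $\tau_t>\tau^*$, then at that time every neuron with $a_r=-1$ has
\[
z_{nr}\le3\sqrt\ell-\frac{\tau^*Q\ell}{100\sqrt m}=3\sqrt\ell-10^{-5}\ell<0.
\]
By Part 1, $D_r\ge0$ whenever $z_{nr}<0$. By induction these preactivations never increase again. From then on $f(x_n;W_t)\ge0$, so $p_n(t)\ge\ell$. In both cases $L_t\ge\ell^2/8$.
\end{proof}

\section{Conclusion}

Muon with logarithmically many tuned Newton--Schulz steps fits arbitrary bounded labels at width $n^{1/2+\zeta}$. On one of the covered datasets, gradient descent with bounded steps fails until the width is nearly linear. Nuclear-norm alignment lets Muon remove a spread-out residual along a short spectral path, and the positivity of $OB^\top$ keeps the residual spread out.

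\medskip\noindent\textbf{Limitations and future work.}
The results are asymptotic, and the proofs give a very large $n_0(\zeta)$. They do not cover a fixed number of Newton--Schulz steps as $n\to\infty$. For five steps, the bound in \cite[Proposition 1]{roy} verifies Assumption~\ref{ass:ns} only for $m\le200$. Proposition~\ref{prop:gd} does not address larger step sizes or other optimizers. We also leave open whether Muon succeeds below width $\sqrt n$ when $d\gg\sqrt n$, and whether width about $n/d$ suffices when $d\ll\sqrt n$.

\begin{thebibliography}{99}\small
\bibitem{bernstein} J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
\bibitem{boursier} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
\bibitem{dana} L. Dana, L. Pillaud-Vivien, and F. Bach. Convergence of shallow ReLU networks on weakly interacting data. \emph{NeurIPS}, 2025.
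\bibitem{daniely} A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. \emph{NeurIPS}, 2020.
\bibitem{delapena} V. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{jordan} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. \url{https://kellerjordan.github.io/posts/muon/}, 2024.
\bibitem{ma} J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
\bibitem{montanari} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Ann. Statist.}, 2022.
\bibitem{munteanu} A. Munteanu, S. Omlor, Z. Song, and D. Woodruff. Bounding the width of neural networks via coupled initialization: A worst case analysis. \emph{ICML}, 2022.
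\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.
\bibitem{peng} H. Peng, H. Wang, and Y. Yu. Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{roy} A. Roy and S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton--Schulz orthogonalization. arXiv:2610.03306, 2026.
\bibitem{rv} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 2008.
\bibitem{tao} H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
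\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yang} G. Yang, J. Simon, and J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.
\end{thebibliography}

\appendix

\section{Comparison with Prior Guarantees}\label{app:table}

All rows concern two-layer networks. The assumptions differ between rows, and the dependence on the failure probability is omitted.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Method & Data & Sufficient width\\
\midrule
\cite{du} & GD & $\lambda_0>0$ & $n^6/\lambda_0^4$\\
\cite{munteanu} & GD, coupled initialization & $\lambda_0>0$ & $n^2/\lambda_0^2$\\
\cite{oymak} & GD & well conditioned, $n\le d$ & $n$\\
\cite{oymak} & GD & uniform, $d\le n\le cd^2$ & $n^4/d^3$\\
\cite{daniely} & SGD, coupled initialization & uniform, most random labels & $\widetilde O(n/d)$\\
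\cite{montanari} & linearized network & uniform & $\widetilde O(n/d)$\\
\cite{dana} & gradient flow, both layers & $\|XX^\top-I\|_2=O(n^{-1/2})$ & $\log n$\\
\cite{roy} & Muon, five steps & $\lambda_0>0$ & $n^5/\lambda_0^4$\\
\midrule
This work & Muon, $O(\log n)$ steps & (O) or (U), all bounded labels & $n^{1/2+\zeta}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Supporting Lemmas and Proofs}\label{app:proofs}

This appendix proves Lemma~\ref{lem:geom}. ``With high probability'' means with probability $1-O(n^{-2})$, and $\mathcal E$ is the intersection of boundedly many such events. Besides Gaussian concentration and the inequalities of Bernstein and Khintchine, we use the following standard facts. Here $q\ge2$.
\begin{itemize}
\item[(T1)] For $p\le p'$, the singular values of a $p'\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt{p'}$ with probability at least $1-2e^{-t^2/2}$ \cite{vershynin}.
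\item[(T2)] If $g$ is centered Gaussian with covariance $\preceq I$ and $F$ is locally Lipschitz, then $\|F(g)-\E F(g)\|_{L^q}\le C\sqrt q\,\bigl\|\|\nabla F(g)\|_2\bigr\|_{L^q}$ \cite{pisier}.
\item[(T3)] If $Y_1,\dots,Y_n$ are independent and $\|Y_i\|_{L^q}\le\nu\sqrt q$ for all $q$, then $\sum_iY_i^2\le C\nu^2(n+t)$ with probability at least $1-e^{-t}$ \cite{vershynin}.
\item[(T4)] If the $\xi_r$ are independent and $\xi'$ is an independent copy of $\xi$, then $\|\sum_{r\ne l}h_{rl}(\xi_r,\xi_l)\|_{L^q}\le C\|\sum_{r\ne l}h_{rl}(\xi_r,\xi'_l)\|_{L^q}$ \cite[Theorem 3.1.1]{delapena}.
\end{itemize}

Under (U), write $x_i=g_i/\|g_i\|_2$ with $g_i\sim\mathcal N(0,I_d)$. With high probability, $|\|g_i\|_2/\sqrt d-1|\lesssim d^{-1/2}$ for all $i$. Multiplying $x_i$ by a factor in $[1/2,2]$ leaves its gates unchanged and has the same effect on $G$ as rescaling $c_i$. It preserves (G2) and (G3), and changes (G1) and the initial outputs by at most a factor of two. \emph{Under \textup{(U)} we therefore take $x_i=g_i/\sqrt d$ from now on.} In this case
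\begin{equation}\label{eq:sizes}
m/d\le n^{-\zeta},\qquad md\ge n^{1+3\zeta}.
\end{equation}

\subsection{Initialization}

Call $x$ \emph{regular} if $\|x\|_2\le2$ and at most $4\theta^{2/3}m$ entries of $W_0^\top x$ have magnitude at most $\theta^{2/3}$. For such $x$ and $W\in\Ball$, the vector $(W-W_0)^\top x$ has norm at most $2\theta\sqrt m$, so at most $4\theta^{2/3}m$ of its entries exceed $\theta^{2/3}$ in magnitude. As in \cite{du,roy}, a gate can flip only in one of these two sets. Hence
\begin{equation}\label{eq:flips}
\|s(x;W)-s(x;W_0)\|_2\le3\theta^{1/3}\qquad\text{for regular $x$ and }W\in\Ball.
\end{equation}
We write $X_{\mathcal I}$ for the submatrix of $X$ with rows in $\mathcal I$.

\begin{lemma}[Initialization event]\label{lem:init}
With high probability, the following hold.
\begin{itemize}
\item[\textup{(a)}] Every $x_i$ is regular, $|f(x_i;W_0)|\le\ell/2$, and $\bigl|\frac1m\sum_r\sigma(w_r(0)^\top x_i)-(2\pi)^{-1/2}\bigr|\lesssim m^{-1/2}$.
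\item[\textup{(b)}] If $|\mathcal I|\le2m$, then $\|X_{\mathcal I}X_{\mathcal I}^\top-I\|_2\lesssim n^{-\zeta/2}$ and $\|X_{\mathcal I}W_0\|_2\lesssim\sqrt m$.
\item[\textup{(c)}] Under \textup{(U)}, the singular values of $W_0/\sqrt d$ lie in $[3/4,3/2]$, and $\|X_{\mathcal I}\|_2\lesssim1$ whenever $|\mathcal I|\le3d$.
\item[\textup{(d)}] Under \textup{(U)}, for every unit vector $u$, fewer than $3d$ indices satisfy $|u^\top g_i|\le n^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $X$, each statement in (a) concerns a sum of $m$ independent Bernoulli or subgaussian variables. The Chernoff and Hoeffding bounds apply, using $\theta^{2/3}m\ge\sqrt n$ and, under (U), $d\ge m$.

Statements (b) and (c) follow from (T1) and a union bound over the at most $(n+1)^p$ sets of size at most $p$, taking $t=C\sqrt{p\ell}$ and $p\in\{2m,3d\}$. For $X_{\mathcal I}W_0$, apply (T1) to the restriction of $W_0$ to the row span of $X_{\mathcal I}$.

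For (d) we may assume $3d\le n$, so that $\|g_i\|_2\le2\sqrt n$. A violation then gives a point $u'$ in an $n^{-4}$-net of the sphere and $3d$ indices with $|u'^\top g_i|\le2n^{-3}$. This has probability at most $(3n^4)^dn^{3d}(2n^{-3})^{3d}=(24/n^2)^d$.
\end{proof}

\subsection{The gate matrix and nearly orthonormal inputs}

Write $c=c^\circ+c'$, where $c^\circ$ keeps the $m$ entries of largest magnitude. Suppose $\|c'\|_2\ge\sqrt m$. Then $\sum_i\min\{c_i^2,1\}\ge m$, because either $m$ entries have magnitude at least one, or every entry of $c'$ has magnitude below one. So there is a vector $b$ with
\begin{equation}\label{eq:b}
b_ic_i\ge0,\qquad|b_i|\le\min\{|c_i|,1\},\qquad\|b\|_2^2=m.
\end{equation}
This gives $[c]\ge m$ and $[b]\ge m$. By homogeneity, $[c]\ge\sqrt m\|c'\|_2$ for every $c$. The other bounds in the next display are immediate from the definition:
\begin{equation}\label{eq:K}
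\max\bigl\{\|c^\circ\|_1,\ \sqrt m\|c'\|_2,\ \sqrt{m/n}\,\|c\|_1\bigr\}\le[c]\le\|c^\circ\|_1+\sqrt m\|c'\|_2.
\end{equation}

\begin{lemma}[Gate matrix]\label{lem:gate}
If the rows of $R\in\R^{n\times m}$ have norm at most one, then $\|\diag(c)R\|_*\le[c]$. On the event of Lemma~\ref{lem:init}, $[c]\lesssim\|\diag(c)S\|_*$ for all $c$.
\end{lemma}

\begin{proof}
The row norms of an $n\times m$ contraction are at most one, and their squares sum to at most $m$. The first claim follows by duality.

For the second claim, let $Z=XW_0\diag(a)/\sqrt m$, with rows $Z_i$. By Lemma~\ref{lem:init}(a), $\ip{Z_i}{s(x_i;W_0)}=\frac1m\sum_r\sigma(w_r(0)^\top x_i)\ge\frac13$. Let $b$ attain $[c]$, with $b_ic_i\ge0$. The vector $(b_i^2)_i$ is a convex combination of indicators of sets of size at most $m$. Hence $\|\diag(b)Z\|_2^2=\|\sum_ib_i^2Z_iZ_i^\top\|_2\lesssim1$ by Lemma~\ref{lem:init}(b). Finally, $\ip{\diag(b)Z}{\diag(c)S}\ge[c]/3$.
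\end{proof}

For (G3) we always take $P=X^\top\diag(b)X$, which has norm at most $2$ by Lemma~\ref{lem:init}(b). Let $\mathcal I$ contain the support of $b$, and let $c_{\mathcal I}$ be the restriction of $c$ to $\mathcal I$. If $\|X_{\mathcal I}X_{\mathcal I}^\top-I\|_2\lesssim n^{-\zeta/2}$, then Lemma~\ref{lem:gate} gives
\begin{equation}\label{eq:local}
\|PG(c_{\mathcal I})-G(b\circ c)\|_*
=\bigl\|X_{\mathcal I}^\top\diag(b_{\mathcal I})(X_{\mathcal I}X_{\mathcal I}^\top-I)\diag(c_{\mathcal I})S_{\mathcal I}\bigr\|_*
\lesssim n^{-\zeta/2}[c].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:geom} under \textup{(O)}]
All $n$ singular values of $X$ lie in $[1/2,2]$. Thus $N(c)\ge\frac12\|\diag(c)S\|_*$, and Lemma~\ref{lem:gate} gives (G1). By \eqref{eq:flips} and Lemma~\ref{lem:gate}, $\|G(c,W)-G(c)\|_*\le6\theta^{1/3}[c]$, which with (G1) gives (G2). Property (G3) follows from (G1) and \eqref{eq:local} with $\mathcal I=\{1,\dots,n\}$.
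\end{proof}

\subsection{Cancellation among gate flips}

From here on we assume (U). For a contraction $V$, the bound \eqref{eq:flips} controls $x^\top V(s(x;W)-s(x;W_0))$ only at the scale $\theta^{1/3}\sqrt{m/d}$. The next lemma removes the factor $\sqrt m$ after centering, while keeping a power of $\theta$.

\begin{lemma}[One random input]\label{lem:conc}
Fix $a$, a matrix $W_0$ as in Lemma~\ref{lem:init}\textup{(c)}, a point $W\in\Ball$, and a contraction $V\in\R^{d\times m}$. For $x\sim\mathcal N(0,I_d/d)$, let
\[
Y_0(x)=x^\top Vs(x;W_0),\qquad Y(x)=x^\top V\bigl(s(x;W)-s(x;W_0)\bigr).
\]
Then $|\E Y_0|\le\sqrt{\operatorname{rank}(V)/d}$ and $|\E Y|\le C\sqrt{\theta m/d}$. For all $q\ge2$,
\[
\|Y_0-\E Y_0\|_{L^q}\lesssim\sqrt{q/d},\qquad
\bigl\|(Y-\E Y)\mathbf 1\{x\text{ regular}\}\bigr\|_{L^q}\lesssim\theta^{1/12}\sqrt{q/d}.
\]
\end{lemma}

\begin{proof}
Put $g=\sqrt d\,x$, $U=W/\sqrt d$, $U_0=W_0/\sqrt d$, $z=U^\top g$ and $z^0=U_0^\top g$. Absorb $\diag(a)$ into $V$, and put $v=V^\top g$. Then
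\[
\sqrt{md}\,Y_0=\ip v{H(z^0)},\qquad\sqrt{md}\,Y=\ip v{H(z)-H(z^0)}.
\]
Both $U$ and $U_0$ have singular values in $[1/2,2]$, and $\|U-U_0\|_2\le\theta$. Corresponding columns make an angle of at most $C\theta$, so each gate flips with probability at most $C\theta$. The bounds on the means follow by Cauchy--Schwarz.

For a random vector $u$, write $|u|_q=\bigl\|\|u\|_2\bigr\|_{L^q}$. Let $\tilde v\in\R^m$ be centered Gaussian with covariance $\preceq2I$. Then $|\tilde v|_q\le C(\sqrt m+\sqrt q)$. For any random vector $u$ with $\|u\|_\infty\le D$, we also have
\begin{equation}\label{eq:prod}
|\tilde v\circ u|_q\le\ell\,|u|_q+CD\sqrt q.
\end{equation}
Indeed, $\|\tilde v\circ u\|_2\le\ell\|u\|_2+D\|(|\tilde v|-\ell)_+\|_2$, and the last norm is a $1$-Lipschitz function of $\tilde v$ with mean at most one.

\Part1 Let $\psi:\R\to[-1,1]$ be measurable, with $\E\psi(t+\xi_1/2)^2\le\delta^2\le1$ for all $t$, where $\xi_1\sim\mathcal N(0,1)$. We show that $F=\ip v{\psi(z)}$ satisfies
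\begin{equation}\label{eq:rough}
\|F-\E F\|_{L^q}\lesssim\delta\sqrt{mq}+q.
\end{equation}
The same proof applies with $z^0$ in place of $z$.

The matrix $E=\frac12U(U^\top U)^{-1}$ is a contraction. So we may write $g=g'+E\xi$, with $g'\sim\mathcal N(0,I-EE^\top)$ and $\xi\sim\mathcal N(0,I_m)$ independent. Then $z=z'+\xi/2$ and $v=v'+R\xi$, where $z'=U^\top g'$, $v'=V^\top g'$, and $R=V^\top E$ is a contraction.

Let $\bar\psi(t)=\E\psi(t+\xi_1/2)$. Differentiating the Gaussian density and applying Cauchy--Schwarz gives $|\bar\psi|,|\bar\psi'|,|\bar\psi''|\le C\delta$. Given $g'$, the variables $u_r=\psi(z_r)-\bar\psi(z'_r)$ are independent and centered, with $|u_r|\le2$ and variance at most $\delta^2$. By Bernstein's inequality, $|u|_q\le C(\delta\sqrt m+\sqrt q)$.

With $\tilde v_r=v'_r+R_{rr}\xi_r$, we have
\begin{align*}
\E[F\mid g']&=\ip{v'}{\bar\psi(z')}+\tfrac12\sum_rR_{rr}\bar\psi'(z'_r),\\
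F-\E[F\mid g']&=\ip{R\xi}{\bar\psi(z')}+\sum_r\bigl(\tilde v_ru_r-\E[\tilde v_ru_r\mid g']\bigr)+\sum_{r\ne l}R_{rl}u_r\xi_l.
\end{align*}
The gradient of the first line in $g'$ has norm at most $C\delta(\sqrt m+\|v'\|_2)$. By (T2), its centered $L^q$ norm is at most $C\delta(\sqrt{mq}+q)$. We bound the three terms of the second line by conditioning on $g'$.
\begin{itemize}
\item The first is Gaussian with variance at most $C\delta^2m$.
\item The second has $L^q$ norm at most $C\sqrt q\,|\tilde v\circ u|_q$, by symmetrization and Khintchine's inequality. Now apply \eqref{eq:prod}.
\item In the third, (T4) replaces $\xi_l$ by an independent copy. The off-diagonal part of $R$ has norm at most $2$, so the resulting sum is Gaussian given $u$, with variance at most $4\|u\|_2^2$. Its $L^q$ norm is at most $C\sqrt q\,|u|_q$.
\end{itemize}
Adding these bounds proves \eqref{eq:rough}.

Taking $\psi=H$ and $\delta=1$ proves the claim for $Y_0$ when $q\le m$. When $q\ge m$, use $|\ip v{H(z^0)}|\le\sqrt m\|v\|_2$ instead.

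\Part2 Let $\gamma=\theta^{1/6}$. Choose a smooth $H_\gamma:\R\to[0,1]$ equal to $H$ outside $[-\gamma,\gamma]$, with $|H_\gamma'|\le C/\gamma$ and $|H_\gamma''|\le C/\gamma^2$. The function $F_\gamma=\ip v{H_\gamma(z)-H_\gamma(z^0)}$ has gradient
\[
V\bigl(H_\gamma(z)-H_\gamma(z^0)\bigr)+(U-U_0)\bigl(v\circ H_\gamma'(z)\bigr)+U_0\bigl(v\circ(H_\gamma'(z)-H_\gamma'(z^0))\bigr)
\]
in $g$. Since $|z-z^0|_q\le C\gamma^6(\sqrt m+\sqrt q)$, inequality \eqref{eq:prod} gives $|\nabla F_\gamma|_q\lesssim\gamma^4\sqrt m+\sqrt q/\gamma$.

Now take $\psi=H-H_\gamma$, for which $\delta\le C\sqrt\gamma$. We have $\sqrt{md}\,Y=F_\gamma+\ip v{\psi(z)}-\ip v{\psi(z^0)}$. By (T2) and \eqref{eq:rough},
\[
\sqrt{md}\,\|Y-\E Y\|_{L^q}\lesssim\sqrt{\gamma mq}+q/\gamma.
\]
For $q\le\gamma^3m$, the right side is at most $2\sqrt{\gamma mq}$. This is the claim, since $\sqrt\gamma=\theta^{1/12}$.

\Part3 Let $q\ge\gamma^3m$. For regular $x$, the bound \eqref{eq:flips} and the bound on the mean give $\sqrt{md}\,|Y-\E Y|\le C\gamma^2\sqrt m(\|v\|_2+\sqrt m)$. The $L^q$ norm of the right side is at most $C\gamma^2\sqrt m(\sqrt m+\sqrt q)\le C\sqrt{\gamma mq}$.
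\end{proof}

\subsection{Uniform control in the spectral ball}

\begin{lemma}[Uniform bounds]\label{lem:unif}
With high probability, for all $c\in\R^n$, all $1\le p\le m$, all contractions $V$ of rank at most $p$, and all $W\in\Ball$,
\begin{align}
|\ip V{G(c)}|&\lesssim\sqrt{p+n/d}\,\|c\|_2+\sqrt{p/d}\,\Bigl|\sum_ic_i\Bigr|,\label{eq:upper}\\
\|G(c,W)-G(c)\|_*&\lesssim\theta^{1/12}\Bigl(\sqrt m\,\|c\|_2+\sqrt{m/d}\,\Bigl|\sum_ic_i\Bigr|\Bigr).\label{eq:stable}
\end{align}
\end{lemma}

\begin{proof}
Condition on $a$ and on a matrix $W_0$ as in Lemma~\ref{lem:init}(c). All nets are taken in the spectral norm. We intersect the events constructed below with the event of Lemma~\ref{lem:init}.

\Part1 A contraction of rank at most $p$ is a product of $d\times p$ and $p\times m$ contractions. These matrices therefore have a $(1/n)$-net of size $e^{Cpd\ell}$. By Lemma~\ref{lem:conc}, (T3) and a union bound, with high probability
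\[
\sum_i(Y_0(x_i)-\E Y_0)^2\lesssim n/d+p
\]
for every $p$ and every net point. Since $\ip V{G(c)}=\sum_ic_i(Y_0(x_i)-\E Y_0)+\E Y_0\sum_ic_i$, we obtain \eqref{eq:upper} on the net. Passing to a general $V$ adds at most $2\|c\|_1/n\le2\|c\|_2$.

\Part2 Take an $n^{-4}$-net of $\Ball$ and a $\frac12$-net of all contractions. There are at most $e^{Cmd\ell}$ pairs of net points. Apply (T3) to the truncated variables of Lemma~\ref{lem:conc}, and recall that every $x_i$ is regular. With high probability, for every pair,
\[
\sum_i(Y(x_i)-\E Y)^2\lesssim\theta^{1/6}(n+md)/d\lesssim\theta^{1/6}m.
\]
The nuclear norm of a matrix is at most twice its largest inner product with the $\frac12$-net. This proves \eqref{eq:stable} at every net point $W'\in\Ball$.

\Part3 Let $W\in\Ball$ be within $n^{-4}$ of a net point $W'$. Let $\mathcal I_r$ be the set of samples whose $r$-th gates at $W$ and $W'$ differ. For $i\in\mathcal I_r$ we have $|w_r^\top x_i|\le2n^{-4}$, while $\|w_r\|_2\ge\sqrt d/2$. By Lemma~\ref{lem:init}(d) and (c), $|\mathcal I_r|<3d$ and $\|X_{\mathcal I_r}\|_2\lesssim1$. Bounding one column at a time and then using \eqref{eq:flips},
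\[
\|G(c,W)-G(c,W')\|_F^2\lesssim\frac1m\sum_r\sum_{i\in\mathcal I_r}c_i^2
=\sum_ic_i^2\|s(x_i;W)-s(x_i;W')\|_2^2\le36\theta^{2/3}\|c\|_2^2.
\]
The nuclear norm is at most $\sqrt m$ times the Frobenius norm, so \eqref{eq:stable} extends to $W$.
\end{proof}

\subsection{Uniform inputs}

The lower bound (G1) treats nearly sparse and spread-out vectors separately, in the manner of \cite{rv}.

\begin{proof}[Proof of Lemma~\ref{lem:geom} under \textup{(U)}]
We work on the events of Lemmas~\ref{lem:init} and~\ref{lem:unif}, and on one further event constructed in Part 3.

\Part1 We first control the sum of the coordinates of $c$. The matrix $V=W_0\diag(a)/\sqrt d$ has norm at most $2$, and
\[
\ip V{G(c)}=\sqrt{\frac md}\,\sum_ic_i\cdot\frac1m\sum_r\sigma(w_r(0)^\top x_i).
\]
By Lemma~\ref{lem:init}(a), $\sqrt{m/d}\,|\sum_ic_i|\lesssim N(c)+\|c\|_1/\sqrt d$. By \eqref{eq:K} and \eqref{eq:sizes}, $\|c\|_1/\sqrt d\le n^{-\zeta}[c]$. Also $\|c_{\mathcal I}\|_1\le2[c]$ when $|\mathcal I|\le2m$. Hence
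\begin{equation}\label{eq:mean}
\sqrt{m/d}\,\Bigl|\sum_{i\notin\mathcal I}c_i\Bigr|\lesssim N(c)+n^{-\zeta/2}[c]\qquad\text{whenever }|\mathcal I|\le2m.
\end{equation}

\Part2 By Lemmas~\ref{lem:gate} and~\ref{lem:init}(b),
\[
\|c^\circ\|_1=[c^\circ]\lesssim\|\diag(c^\circ)S\|_*\le2N(c^\circ)\le2N(c)+2N(c').
\]
By \eqref{eq:upper} with $p=m$ and by \eqref{eq:mean}, $N(c')\lesssim\sqrt m\|c'\|_2+N(c)+n^{-\zeta/2}[c]$. Insert these bounds in \eqref{eq:K} and absorb the last term. This gives
\begin{equation}\label{eq:reduce}
[c]\lesssim N(c)+\sqrt m\,\|c'\|_2.
\end{equation}

\Part3 Let $\mathcal G$ be the set of $c\in n^{-3}\mathbb Z^n$ with $\|c\|_\infty\le n^2$ and $\|c'\|_2\ge\sqrt m$. It has at most $n^{6n}$ elements. We show that with high probability $N(c)\gtrsim m$ on $\mathcal G$.

Condition only on $(a,W_0,XW_0)$. This determines $S$, and we may assume that $S$ satisfies the lower bound of Lemma~\ref{lem:gate}. Let the columns of $U_\perp\in\R^{d\times(d-m)}$ be orthonormal and orthogonal to those of $W_0$. The entries of $XU_\perp$ are still independent $\mathcal N(0,1/d)$, and
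\[
N(c)\ge\|(XU_\perp)^\top\diag(c)S\|_*.
\]
The matrix on the right has the law of $\Gamma\Sigma_c$, where $\Sigma_c=(S^\top\diag(c)^2S)^{1/2}$ and $\Gamma\in\R^{(d-m)\times m}$ has independent $\mathcal N(0,1/d)$ entries.

Fix $c\in\mathcal G$ and take $b$ from \eqref{eq:b}. Since $\Gamma\Sigma_c^2\Gamma^\top\succeq\Gamma\Sigma_b^2\Gamma^\top$, we have $\|\Gamma\Sigma_c\|_*\ge\|\Gamma\Sigma_b\|_*$. By (T1) and Lemma~\ref{lem:gate},
\[
\E\|\Gamma\Sigma_b\|_*\ge\tfrac12\|\Sigma_b\|_*=\tfrac12\|\diag(b)S\|_*\gtrsim[b]\ge m.
\]
The function $\Gamma\mapsto\|\Gamma\Sigma_b\|_*$ is Lipschitz in Frobenius norm with constant $\|\Sigma_b\|_F\le\sqrt m$. By Gaussian concentration, it is below half its mean with probability at most $\exp(-md/\ell^C)$. Since $md\ge n^{1+3\zeta}$, a union bound over $\mathcal G$ proves the claim.

\Part4 We prove (G1). If $c'=0$, it follows from \eqref{eq:reduce}. Otherwise scale $c$ so that $\|c'\|_2=\sqrt m$. Then \eqref{eq:reduce} reads $[c]\lesssim N(c)+m$. If $\|c\|_\infty>n^2$, then $[c]>n^2$ and the term $m$ can be absorbed. If $\|c\|_\infty\le n^2$, round each coordinate away from zero to obtain a point of $\mathcal G$. This changes $N(c)$ by at most $2n^{-2}$, so $N(c)\gtrsim m$. In both cases $[c]\lesssim N(c)$.

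\Part5 For (G2), apply \eqref{eq:flips} to $c^\circ$, and apply \eqref{eq:stable} and \eqref{eq:mean} to $c'$. With \eqref{eq:K} and (G1), this gives
\[
\|G(c,W)-G(c)\|_*\lesssim\theta^{1/3}\|c^\circ\|_1+\theta^{1/12}\bigl([c]+N(c)\bigr)\lesssim n^{-\zeta/36}N(c).
\]
Since $\rho=n^{-\zeta/40}$, the logarithmic factors are absorbed for large $n$.

\Part6 For (G3), let $\mathcal I$ be the union of the supports of $b$ and $c^\circ$, so that $|\mathcal I|\le2m$. Put $\hat c=c-c_{\mathcal I}$. In view of \eqref{eq:local}, it remains to bound $\|PG(\hat c)\|_*$. This equals $\ip{PV}{G(\hat c)}$ for some contraction $V$, and $PV/2$ is a contraction of rank at most $k$. Also $\|\hat c\|_2\le\|c'\|_2\le[c]/\sqrt m$. By \eqref{eq:upper}, \eqref{eq:mean} and (G1),
\[
\|PG(\hat c)\|_*\lesssim\sqrt{\frac km+\frac n{md}}\,[c]+\sqrt{\frac km}\,\bigl(N(c)+[c]\bigr)\lesssim n^{-\zeta/4}N(c).
\]
Adding \eqref{eq:local} proves (G3).
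\end{proof}

\end{document}
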